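# THE NUMBER OF LINEAR FEATURES IN REPEATED MINIMAX CLASSIFICATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract*  For two classes specified only by mean vectors and positive definite covariance matrices, Kitahara et al. [9] show that quadratic and convex classifiers of one observation are no better in the worst case than a linear one. Thus a single linear feature is enough. We ask how far this extends to $m$ observations from the same class. We prove that $O(\log^2(1/\varepsilon))$ linear features bring the worst-case misclassification probability within $\varepsilon$ of the optimum over all deterministic classifiers, in every dimension and for every $m$. This holds for independent, identically distributed observations, and also when the moments are prescribed conditionally on the past. In the latter model we construct examples with $m=2$ that need $\Omega(\log^2(1/\varepsilon))$ features, so the order is exact. For independent observations we prove the weaker lower bound $\Omega(\log(1/\varepsilon))$.

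**Keywords**: Optimization, minimax classification, dimension reduction, rational approximation

## 1. Introduction

A classifier often begins by reducing each observation to a few linear features. How many it should keep depends on what is known about the classes. For Gaussian classes with different covariance matrices, every direction may carry information, and the choice of a projection is still being studied [5].

Lanckriet et al. [11] assume that only the mean vectors and covariance matrices are known. They find the linear classifier whose worst-case misclassification probability is smallest, and Huang et al. [8] allow the two kinds of error to differ. Following Cooke [6], Kitahara et al. [9] prove that neither quadratic functions nor convex sets improve on this classifier. So in this model one feature suffices, whatever the dimension.

Later work treats other quantities under moment constraints. Frigyik and Gupta [7] bound the Bayes error. Nishiyama [16] finds the least Hellinger distance in dimension one, and Bach [3] bounds divergences by moment matrices. Magesh et al. [12] approximate minimax tests on a compact sample space by using a grid, whose size is exponential in the dimension. For two known distributions, Pensia et al. [17] determine the worst-case cost in sample size of quantizing the observations. We know of no result that says how many linear features are needed when only two moments are known and several observations are available.

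In this paper, we call the problem with $m$ observations the Repeated Minimax Classification (RMC) problem. We consider two models. In the independent model, the observations are independent and identically distributed. In the adaptive model, each observation has the given mean and covariance conditionally on the earlier ones. This is the adversarial testing model of Brandão et al. [4], applied to moment classes. If the classifier sees only $r$ linear features of each observation, we obtain the Projected Minimax Classification (PMC) problem.

We show that, in the adaptive model, the largest possible gap between RMC and PMC with the best $r$ features is $\exp(-\Theta(\sqrt r))$. Here the worst case is taken over all dimensions, all moments, and all $m$. The lower bound comes from an example with two observations. Its limiting minimax value is explicit, and a good projection for it would give a good rational approximation of $|\xi|$. The upper bound also holds in the independent model, where our lower bound is $\exp(-O(r))$. In particular, with two observations no fixed number of features is always optimal.

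Section 2 recalls the linear problem. Sections 3 and 4 define RMC and PMC and prepare the tools for each. Section 5 states and proves the main results, and Section 6 concludes.

We write $X\preceq Y$ when $Y-X$ is positive semidefinite. All sets and maps are Borel measurable, and all classifiers are deterministic.

## 2. The Linear Minimax Classification Problem

For $i=1,2$, Class $i$ has mean $\mu_i\in\Re^n$ and positive definite covariance matrix $\Sigma_i$. We always assume $d=\mu_2-\mu_1\ne0$, and we call $(n,\mu_1,\mu_2,\Sigma_1,\Sigma_2)$ the *data*. Let $\mathcal P_i$ be the set of distributions with the moments of Class $i$. A polynomial of degree at most two has the same expectation under all members of $\mathcal P_i$, which we denote by $\mathrm E_i$. Put
$$\|w\|_i=(w^T\Sigma_iw)^{1/2},\qquad \mathcal E_i(u)=\{z:(z-\mu_i)^T\Sigma_i^{-1}(z-\mu_i)\le u^2\}.$$

A set $S\subset\Re^n$ assigns $x$ to Class 1 if $x\in S$, and to Class 2 otherwise. Its two *errors* are $\sup_{P\in\mathcal P_1}P(\Re^n\setminus S)$ and $\sup_{P\in\mathcal P_2}P(S)$.

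DEFINITION 2.1 *(LMC) The Linear Minimax Classification problem asks for a half space that minimizes the larger of its two errors.*

LEMMA 2.1 *(Marshall and Olkin [13]) For a nonempty closed convex set $C$,*
$$\sup_{P\in\mathcal P_i}P(C)=\Big(1+\min_{z\in C}(z-\mu_i)^T\Sigma_i^{-1}(z-\mu_i)\Big)^{-1}.$$

Lanckriet et al. [11] deduce that the optimal value of LMC is $1/(1+\kappa^2)$, where
$$\kappa=\max_{w\ne0}\frac{w^Td}{\|w\|_1+\|w\|_2}.\tag{1}$$
By separation, $\mathcal E_1(u)$ and $\mathcal E_2(v)$ are disjoint exactly when $w^Td>u\|w\|_1+v\|w\|_2$ for some $w$. Hence there is a point
$$z_0\in\mathcal E_1(\kappa)\cap\mathcal E_2(\kappa).\tag{2}$$
Every classifier assigns $z_0$ to one of the classes. So Lemma 2.1 with $C=\{z_0\}$ shows that no set at all does better than LMC. For one observation, the conclusion of [9] therefore extends to arbitrary sets.

We also need the trade-off between the two errors. For $t>0$, define
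$$h(t)=\min_{f\ \text{affine}}\{\mathrm E_1f^2+t\,\mathrm E_2(1-f)^2\},\tag{3}$$
and let $f_t$ be the minimizer. If $f$ has gradient $w$, the objective is $f(\mu_1)^2+t(1-f(\mu_2))^2+w^T(\Sigma_1+t\Sigma_2)w$, and $f(\mu_1)+(1-f(\mu_2))+w^Td=1$. The Cauchy–Schwarz inequality gives
$$\frac1{h(t)}=1+\frac1t+K(t),\qquad K(t)=d^T(\Sigma_1+t\Sigma_2)^{-1}d.\tag{4}$$
By (3), $h$ is concave and $h'(t)=\mathrm E_2(1-f_t)^2$. The next lemma expresses the trade-off studied in [8] through $h$, using the directions of Anderson and Bahadur [2].

LEMMA 2.2 *Let $a,b>0$.*

*(i) If $1/a+1/(tb)\le1/h(t)$ for some $t>0$, then some set has errors at most $a$ and $b$, respectively. It can be chosen measurably in $(a,b,t)$.*

*(ii) If $a,b<1$ and $1/a+1/(tb)\ge1/h(t)$ for all $t>0$, then every set has first error at least $a$ or second error at least $b$.*

PROOF. If $a\ge1$ or $b\ge1$, then $\emptyset$ or $\Re^n$ proves (i). Otherwise put $u=(1/a-1)^{1/2}$ and $v=(1/b-1)^{1/2}$. By (4), the hypotheses compare $u^2+v^2/t$ with $K(t)$.

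For (i), take $w=(\Sigma_1+t\Sigma_2)^{-1}d$. Then $w^Td=\|w\|_1^2+t\|w\|_2^2=K(t)$, so
$$u\|w\|_1+v\|w\|_2\le(u^2+v^2/t)^{1/2}K(t)^{1/2}\le w^Td.$$
By Lemma 2.1, the half space $\{z:w^T(z-\mu_1)<u\|w\|_1\}$ has the required errors.

For (ii), suppose that $w^Td>u\|w\|_1+v\|w\|_2$ for some $w$. With $t=v\|w\|_1/(u\|w\|_2)$ we obtain
$$K(t)\ge\frac{(w^Td)^2}{\|w\|_1^2+t\|w\|_2^2}>u^2+\frac{v^2}t,$$
a contradiction. So $\mathcal E_1(u)$ and $\mathcal E_2(v)$ share a point, and we apply Lemma 2.1 to that point. □

## 3. The Repeated Minimax Classification Problem

We now observe $x_1,\dots,x_m$, all from one class. The sequence is *admissible for Class $i$*

- in the *independent model*, if the $x_k$ are independent with a common law in $\mathcal P_i$;
- in the *adaptive model*, if the conditional law of each $x_k$ given $x_1,\dots,x_{k-1}$ lies in $\mathcal P_i$.

A classifier is a set $S\subset(\Re^n)^m$. Its two errors are defined as before, with suprema over admissible sequences. Let $\alpha(S)$ be the larger of them.

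DEFINITION 3.1 *(RMC) In either model, the Repeated Minimax Classification problem is to minimize $\alpha(S)$ over all $S\subset(\Re^n)^m$. We write $\alpha_m=\inf_S\alpha(S)$.*

The next lemma lets us run a given classifier on transformed observations.

LEMMA 3.1 *Let $T:\Re^n\to\Re^n$, $\omega:\Re^n\to[0,\infty)$, and $\rho>0$ satisfy*
$$\int\omega(x)\,g(Tx)^2\,dP(x)\le\rho\,\mathrm E_ig^2\tag{5}$$
*for all $P\in\mathcal P_i$ and all affine $g$. Then, in either model, every sequence admissible for Class $i$ and every $F\subset(\Re^n)^m$ satisfy*
$$\mathrm E\Big[\prod_{k=1}^m\omega(x_k)\cdot\mathbf 1_F(Tx_1,\dots,Tx_m)\Big]\le\rho^m\sup\Pr\{(z_1,\dots,z_m)\in F\},\tag{6}$$
*where the supremum is over the sequences admissible for Class $i$ in the same model.*

Its proof uses the following fact.

LEMMA 3.2 *Let $R$ be a measure with $\int g^2dR\le\mathrm E_ig^2$ for all affine $g$, and let $0<\eta<1$. Then $(1-\eta)R+R'\in\mathcal P_i$ for a measure $R'$ that depends measurably on $R$.*

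PROOF. The quadratic form $g\mapsto\mathrm E_ig^2-(1-\eta)\int g^2dR$ is positive definite. Hence it equals $\int g^2dR'$ for a positive multiple $R'$ of a Gaussian distribution. The mass, mean, and covariance of $R'$ are continuous functions of the form. □

PROOF OF LEMMA 3.1. For $P\in\mathcal P_i$, let $R_P$ be the image of the measure $\rho^{-1}\omega P$ under $T$. Lemma 3.2 gives a measure $R_P'$.

In the independent model, let $P$ be the law of $x_k$, and draw the $z_k$ independently from $(1-\eta)R_P+R'_P$.

In the adaptive model, proceed step by step. Let $P$ be the conditional law of $x_k$ given the values $x_1,\dots,x_{k-1}$ drawn so far. Draw $x_k$ from the subprobability measure $(1-\eta)\rho^{-1}\omega P$ and set $z_k=Tx_k$. With the remaining probability, draw $z_k$ from the normalization of $R'_P$, and draw all later terms independently from a fixed member of $\mathcal P_i$. Then $z_k$ has the correct moments given the whole history, and hence also given $z_1,\dots,z_{k-1}$.

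In both cases, $(z_k)$ is admissible, and the probability that it lies in $F$ is at least $((1-\eta)/\rho)^m$ times the left side of (6). Let $\eta\to0$. □

For $m=2$ we will build classifiers in two stages. The first observation determines two error levels, and Lemma 2.2(i) is applied to the second. The levels come from the next lemma. It combines the representation of means as integrals of harmonic means [10] with quadratic certificates of the kind used in [3].

LEMMA 3.3 *Let $\nu$ be a measure on $(0,\infty)$ with $\int h\,d\nu<\infty$. There are nonnegative quadratic functions $\phi_1,\phi_2$ such that*
$$\mathrm E_1\phi_1=\int(h-th')\,d\nu,\qquad\mathrm E_2\phi_2=\int th'\,d\nu,$$
*and, for all $z\in\Re^n$ and $L>0$,*
$$L\phi_1(z)+\phi_2(z)\ge\int\frac{tL}{L+t}\,d\nu(t).\tag{7}$$

PROOF. Take $\phi_1=\int f_t^2\,d\nu$ and $\phi_2=\int t(1-f_t)^2\,d\nu$. The expectations follow from (3) and the formula for $h'$. Both functions are finite, because for fixed $z$ the ratio $g(z)^2/\mathrm E_ig^2$ is bounded over nonzero affine $g$. Finally, $Ly^2+t(1-y)^2\ge tL/(L+t)$ for every real $y$. □

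## 4. The Projected Minimax Classification Problem

Let $A$ be an $r\times n$ matrix. We regard its rows as $r$ linear features.

DEFINITION 4.1 *(PMC) The Projected Minimax Classification problem is RMC restricted to classifiers that depend only on $Ax_1,\dots,Ax_m$. Its optimal value is denoted by $\alpha_m(A)$.*

The dependence on the features may be arbitrary. Clearly $\alpha_m\le\alpha_m(A)$.

Define $h_A$ as in (3), with $f$ restricted to affine functions of $Ax$. Then $h_A\ge h$. We first show that the features can be concentrated on $r+1$ points common to both classes. The idea is that of Matsumoto's reverse test [14], and for $r=1$ it gives the two-point distributions in [16].

LEMMA 4.1 *There are $N\le r+1$ distinct points $y_1,\dots,y_N\in\Re^r$ and positive probability vectors $p,q\in\Re^N$ such that*
$$h_A(t)=\sum_{j=1}^N\frac{tp_jq_j}{p_j+tq_j}.\tag{8}$$
*Moreover, for every $\eta\in(0,1)$ there are $P_1\in\mathcal P_1$ and $P_2\in\mathcal P_2$ with $P_1\{Ax=y_j\}\ge(1-\eta)p_j$ and $P_2\{Ax=y_j\}\ge(1-\eta)q_j$ for all $j$.*

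PROOF. Let $V$ be the space of affine functions of $Ax$. It has a basis that is orthogonal for both inner products $\mathrm E_1fg$ and $\mathrm E_2fg$. After scaling and renumbering the basis, the constant function has the expansion $1=e_1+\dots+e_N$. Put $p_j=\mathrm E_1e_j^2=\mathrm E_1e_j$ and $q_j=\mathrm E_2e_j^2=\mathrm E_2e_j$. Minimizing over each coefficient of $f$ separately gives (8).

Let $z_j=\mathrm E_1[e_j(x)x]/p_j$. Every affine $g$ satisfies $g(z_j)=\mathrm E_1[e_jg]/p_j$, so Bessel's inequality gives $\sum_jp_jg(z_j)^2\le\mathrm E_1g^2$. By Lemma 3.2, some $P_1\in\mathcal P_1$ has mass at least $(1-\eta)p_j$ at each $z_j$. Define $z_j'$ and $P_2$ in the same way from Class 2.

For $g\in V$, both $g(z_j)$ and $g(z'_j)$ equal the coefficient of $e_j$ in $g$. Hence $Az_j=Az_j'$. These points are distinct, and we take them as the $y_j$. □

The second lemma gives a map of low rank that almost preserves $d$ and increases neither covariance. Ameur [1] gives a general criterion for the existence of maps that contract two Hilbert norms at once. Here a direct construction is possible.

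LEMMA 4.2 *Suppose that the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ lie in $[\delta,1/\delta]$. For every vector $d$ and integer $k\ge1$, there is a matrix $B$ with*
$$Bd=(1-4^{-k})^{1/2}d,\qquad B\Sigma_iB^T\preceq\Sigma_i\quad(i=1,2),\qquad\operatorname{rank}B\le k\big(1+2\log_{3/2}(1/\delta)\big).$$

PROOF. The assertion is invariant under linear changes of coordinates. Diagonalize both matrices, and group the coordinates into at most $1+2\log_{3/2}(1/\delta)$ blocks, in each of which the ratio of the variances varies by a factor of at most $3/2$. It suffices to obtain rank at most $k$ in one block.

There we may assume that $\Sigma_1=I$ and that $\Sigma_2$ is a positive multiple of a matrix $\Lambda$ with $I\preceq\Lambda\preceq\frac32I$. By the Lanczos process, there is an orthonormal basis, indexed from $0$, in which $\Lambda$ is tridiagonal and $d$ is a multiple of the first vector. We have $\Lambda_{jj}\ge1$ and $|\Lambda_{j,j+1}|\le\|\Lambda-\frac54I\|\le\frac14$. Put
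$$g_j=\min\{1,4^{j-k}\},\qquad b_j=(1-g_j)^{1/2},\qquad B=\operatorname{diag}(b_j).$$
Then $\operatorname{rank}B\le k$, $Bd=b_0d$, and $B^2\preceq I$.

The entries of $\Lambda-B\Lambda B$ are $\Lambda_{jl}(1-b_jb_l)$. Since $0\le1-b_jb_{j+1}\le g_{j+1}\le2(g_jg_{j+1})^{1/2}$, every vector $y$ satisfies
$$y^T(\Lambda-B\Lambda B)y\ge\sum_jg_jy_j^2-\sum_j(g_jg_{j+1})^{1/2}|y_jy_{j+1}|\ge0.\qquad\square$$

## 5. Comparison of the Three Problems

Section 2 shows that LMC, RMC, and PMC with one suitable feature have the same value when $m=1$. Our main results describe what happens for larger $m$. Below, $C$ and $c$ are positive absolute constants.

THEOREM 5.1 *For all data and every $\varepsilon\in(0,1/2]$, there is a matrix $A$ with at most $C\log^2(1/\varepsilon)$ rows such that, in both models,*
$$\alpha_m(A)\le\alpha_m+\varepsilon\qquad\text{for every }m\ge1.$$

THEOREM 5.2 *For every $r\ge1$ there are data such that, in the adaptive model, every matrix $A$ with $r$ rows satisfies*
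$$\alpha_2(A)\ge\alpha_2+c\,e^{-126\sqrt{r+1}}.$$
*The bound remains valid for classifiers that see $Ax_1$ and the whole of $x_2$.*

THEOREM 5.3 *For every $r\ge1$ there are data such that, in the independent model, every matrix $A$ with $r$ rows satisfies $\alpha_2(A)\ge\alpha_2+2^{-88(r+1)}$. Moreover, for fixed $r$, the ratio $\inf_A\alpha_2(A)/\alpha_2$ is unbounded over all data.*

By Theorems 5.1 and 5.2, the number of features that guarantees accuracy $\varepsilon$ in the adaptive model has exact order $\log^2(1/\varepsilon)$. The last sentence of Theorem 5.2 shows that choosing later features in the light of earlier observations does not reduce this order. We have not optimized the constants.

We begin with Theorem 5.2, which rests on a classical lower bound in approximation theory.

LEMMA 5.1 *(Newman [15]) Let $Q$ be a real rational function whose numerator and denominator have degree at most $k$, where $k>4$. Then $\sup_{|\xi|\le1}\big||\xi|-Q(\xi)\big|\ge\frac12e^{-9\sqrt k}$.*

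We specify our examples through the function $h$.

LEMMA 5.2 *Let $\Gamma(t)=1+t+\sum_lc_lt^{\beta_l}$, where the sum is finite and nonempty, $c_l>0$, and $0<\beta_l<1$. Put $h_*(t)=t/\Gamma(t)$. For every $\eta\in(0,1)$ there are data with*
$$h_*(t)\le h(t)\le h_*(t)/(1-\eta)\qquad\text{for all }t>0.$$

PROOF. For $\Sigma_1=\operatorname{diag}(\lambda_j)$ and $\Sigma_2=I$, formula (4) reads
$$\frac t{h(t)}=1+t+\sum_jd_j^2\frac t{\lambda_j+t}.$$
The identity
$$t^\beta=\frac{\sin\pi\beta}\pi\int_0^\infty\frac t{\lambda+t}\lambda^{\beta-1}d\lambda\tag{9}$$
gives $\Gamma(t)=1+t+\int t(\lambda+t)^{-1}d\zeta(\lambda)$ for a measure $\zeta$ with $\int(1+\lambda)^{-1}d\zeta<\infty$.

Since $t/(\lambda+t)\le(1+t)/(1+\lambda)$, restricting $\zeta$ to a large compact subinterval of $(0,\infty)$ lowers $\Gamma(t)$ by at most $\eta\Gamma(t)/2$ for every $t$. Cut this interval into finitely many pieces whose endpoints have ratio at most $1+\eta/2$. Moving the mass of each piece to its right endpoint lowers $\Gamma(t)$ by at most another $\eta\Gamma(t)/2$. Take these endpoints as the $\lambda_j$ and these masses as the $d_j^2$. □

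PROOF OF THEOREM 5.2. Take the data of Lemma 5.2 with
$$\Gamma(t)=(1+t^{1/4})^4$$
and a small $\eta$, to be chosen last. Let $\nu$ be the probability measure with $d\nu=\frac2\pi t^{-1/2}(1+t)^{-2}dt$. The substitution $t=\xi^2$ and partial fractions give
$$\int\frac{tL}{L+t}\,d\nu(t)=\frac L{(1+\sqrt L)^2}.\tag{10}$$
Put $\alpha_*=\frac12\int h_*\,d\nu$. For $0<s<1$, Hölder's inequality gives
$$\frac1{s^3}+\frac1{t(1-s)^3}\ge(1+t^{-1/4})^4=\frac1{h_*(t)},\tag{11}$$
with equality at $t=(s/(1-s))^4$.

*An upper bound for RMC.* Take $\phi_1,\phi_2$ from Lemma 3.3. We claim that $\phi_1^{1/3}+\phi_2^{1/3}\ge1$ everywhere. Otherwise, at some point, $\phi_1<s^3$ and $\phi_2<(1-s)^3$ for an $s\in(0,1)$. With $L=((1-s)/s)^2$, this gives
$$L\phi_1+\phi_2<(1-s)^2=\frac L{(1+\sqrt L)^2},$$
contrary to (7) and (10).

After seeing $x_1$, set $s=\min\{1,\phi_1(x_1)^{1/3}\}$. Then $s^3\le\phi_1(x_1)$ and $(1-s)^3\le\phi_2(x_1)$. Classify $x_2$ by a set whose errors are at most $s^3/(1-\eta)$ and $(1-s)^3/(1-\eta)$. For $0<s<1$, such a set exists by Lemma 2.2(i) and the equality case of (11). For $s\in\{0,1\}$, a constant decision suffices. Therefore
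$$\alpha_2\le\frac1{1-\eta}\max\Big\{\int(h-th')\,d\nu,\ \int th'\,d\nu\Big\}.$$

As $\eta\to0$, the concave functions $h$ converge to $h_*$, so $h'\to h_*'$ pointwise. Also $0\le th'\le h\le1$. We have $th_*'=h_*/(1+t^{1/4})$, and the measure $h_*\,d\nu$ is invariant under $t\mapsto1/t$. By dominated convergence, both integrals tend to $\alpha_*$. Thus
$$\alpha_2\le\alpha_*+o(1)\qquad(\eta\to0).\tag{12}$$

*A lower bound for PMC.* Let $S$ depend only on $(Ax_1,x_2)$, and take $y_j,p_j,q_j$ from Lemma 4.1. When $Ax_1=y_j$, the classifier applies some set to $x_2$. Let $a_j,b_j$ be the errors of this set. By (11), the inequality $h\ge h_*$, and Lemma 2.2(ii), no $s\in(0,1)$ satisfies both $a_j<s^3$ and $b_j<(1-s)^3$. Together with Hölder's inequality, this yields
$$1\le a_j^{1/3}+b_j^{1/3}\le(p_ja_j+q_jb_j)^{1/3}\big(p_j^{-1/2}+q_j^{-1/2}\big)^{2/3}.$$

For each class, draw $x_1$ as in Lemma 4.1. Given $Ax_1=y_j$, draw $x_2$ from a law that almost attains $a_j$ for Class 1, or $b_j$ for Class 2. These sequences are admissible in the adaptive model. So the errors of $S$ are at least $\sum_jp_ja_j$ and $\sum_jq_jb_j$. By (8) and (10),
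$$\alpha(S)\ge\frac12\sum_j\frac{p_jq_j}{(\sqrt{p_j}+\sqrt{q_j})^2}=\frac12\int h_A\,d\nu=\alpha_*+\frac12\int(h_A-h_*)\,d\nu.\tag{13}$$

*The size of the gap.* Put
$$R(\xi)=\sum_j\frac{p_jq_j}{p_j+\xi^4q_j},\qquad R_*(\xi)=(1+|\xi|)^{-4}.$$
Then $h_A(\xi^4)=\xi^4R(\xi)$, $h_*(\xi^4)=\xi^4R_*(\xi)$, and $R_*\le R\le1$. Let $\Delta$ be the maximum of $R-R_*$ on $[0,1]$, attained at $\xi_0$. On $[-1,1]$ we have $0\le1/R_*-1/R\le256\Delta$. Since
$$(1+|\xi|)^4=1+6\xi^2+\xi^4+4|\xi|(1+\xi^2),$$
the rational function
$$Q(\xi)=\frac{1/R(\xi)-1-6\xi^2-\xi^4}{4(1+\xi^2)}$$
is within $64\Delta$ of $|\xi|$ on $[-1,1]$. Its numerator and denominator have degree at most $4(r+1)$. Lemma 5.1 gives $\Delta\ge e^{-18\sqrt{r+1}}/128$.

On $[0,1]$, the function $R$ is decreasing and $R_*$ has Lipschitz constant $4$. From $R\le1=R_*(0)$ we get $\xi_0\ge\Delta/4$. Hence $\xi\ge\Delta/8$ and $R-R_*\ge\Delta/2$ throughout $[\xi_0-\Delta/8,\xi_0]$. For $t=\xi^4\le1$ we have $t\,d\nu\ge\frac2\pi\xi^5d\xi$. As $h_A\ge h_*$ everywhere,
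$$\int(h_A-h_*)\,d\nu\ge\frac\Delta\pi\Big(\frac\Delta8\Big)^6\ge4c\,e^{-126\sqrt{r+1}}$$
for an absolute constant $c>0$. This bound depends on neither $A$ nor $\eta$. For small enough $\eta$, the theorem follows from (12) and (13). □

In this proof the law of $x_2$ depends on $x_1$. The independent model needs another example.

PROOF OF THEOREM 5.3. Let $M\ge3$, and take the data of Lemma 5.2 with $\Gamma(t)=1+t+2M\sqrt t$ and $\eta=1/2$.

Apply Lemma 3.3 with $d\nu=t^{-3/2}dt/\pi$. By (7) and (9), $L\phi_1+\phi_2\ge\sqrt L$ for all $L>0$, so $\phi_1\phi_2\ge1/4$. Both $\mathrm E_1\phi_1$ and $\mathrm E_2\phi_2$ are at most
$$2\int h_*\,d\nu=\frac8\pi\int_0^1\frac{d\xi}{1+\xi^2+2M\xi}\le\frac{4\log(1+2M)}{\pi M}.$$
After seeing $x_1$, put $a=4\phi_1(x_1)/M$, $b=4\phi_2(x_1)/M$, and $t=a/b$. Then
$$\frac1a+\frac1{tb}=\frac2a\le\frac M{\sqrt t}\le\frac1{h(t)}.$$
Classifying $x_2$ by Lemma 2.2(i), we obtain
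$$\alpha_2\le11M^{-2}\log M.\tag{14}$$

Now fix $A$ and take $p,q$ from Lemma 4.1. Put $\gamma_j=\min\{p_j,\ q_j,\ \sqrt{p_jq_j}/M\}$. Two independent observations from the distributions of that lemma give
$$\alpha_2(A)\ge\frac12\sum_{j,l}\min\{p_jp_l,q_jq_l\}\ge\frac12\sum_jp_jh_A(q_j/p_j)\ge\frac18\sum_j\gamma_j.\tag{15}$$
The last step uses $h_A\ge h_*$ and $p\,h_*(q/p)=(1/p+1/q+2M/\sqrt{pq})^{-1}$.

For $|\tau|\le\log M$, formula (8) gives
$$\frac1{4M}\le e^{-\tau/2}h_*(e^\tau)\le\sum_j\min\{p_je^{-\tau/2},q_je^{\tau/2}\}.\tag{16}$$
Put $D=\log M/(2r+2)$. Let $Z$ be the set of $\tau\in[-\log M,\log M]$ at distance at least $D$ from every $\log(p_j/q_j)$. Its length is at least $\log M$. The integral over $Z$ of the $j$th term in (16) is at most
$$\min\{4\sqrt{p_jq_j}\,e^{-D/2},\ 2p_j\sqrt M,\ 2q_j\sqrt M\}\le4Me^{-D/2}\gamma_j.$$
Integrating (16) over $Z$ and using (15), we find
$$\alpha_2(A)\ge\frac{M^{1/(4r+4)}}{128}\,M^{-2}\log M.$$
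Compare this with (14). The choice $M=2^{44(r+1)}$ proves the first assertion, and $M\to\infty$ proves the second. □

It remains to prove Theorem 5.1. Lemma 4.2 handles the coordinates whose two variances are within a factor $1/\delta$ of each other. In every other coordinate, one class is almost constant. We replace all such coordinates by constants, and use two further features to check that the replacement is safe.

PROOF OF THEOREM 5.1. It suffices to obtain the bound $\alpha_m+5\varepsilon$ for $0<\varepsilon\le1/10$.

Let one row of $A$ be a maximizer in (1). In both models, the sample mean has mean $\mu_i$ and covariance $\Sigma_i/m$. Applying LMC to it gives errors at most $1/(1+m\kappa^2)$. So we only need to treat those $m$ with
$$m\kappa^2\le1/\varepsilon.\tag{17}$$

*The features.* Set
$$k=\lceil\log_2(1/\varepsilon)\rceil,\qquad\theta=4^{-k}\in(\varepsilon^2/4,\varepsilon^2],\qquad\delta=\varepsilon^5/300.$$
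Choose coordinates in which both covariance matrices are diagonal and the point $z_0$ of (2) is the origin. Then $\mu_i^T\Sigma_i^{-1}\mu_i\le\kappa^2$.

Write $x=(x^{(0)},x^{(1)},x^{(2)})$. For $i=1,2$, block $i$ consists of the coordinates whose variance in Class $i$ is less than $\delta$ times their variance in the other class. Block $0$ contains the rest. We split the means, the covariance matrices, and $d$ in the same way.

Apply Lemma 4.2 to block $0$ and define
$$U(x)=(1-\theta)\mu_1^{(0)}+(1-\theta)^{1/2}B\big(x^{(0)}-\mu_1^{(0)}\big),\qquad Tx=\big(U(x),\mu_1^{(1)},\mu_2^{(2)}\big).$$
In Class $i$, the vector $U(x)$ has mean $(1-\theta)\mu_i^{(0)}$ and covariance $\preceq(1-\theta)\Sigma_i^{(0)}$.

Next put $w=(\Sigma_2^{(1)})^{-1}d^{(1)}$ and $D=w^Td^{(1)}$, and define
$$\ell(x)=\frac{w^T(x^{(1)}-\mu_1^{(1)})}{1+D},\qquad\omega_2(x)=\frac{(1-\ell(x))^2}{1+2\ell(x)^2/\theta}.$$
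If block $1$ is empty, then $D=0$ and $\ell=0$. Since $\Sigma_1^{(1)}\preceq\delta\Sigma_2^{(1)}$, the triangle inequality gives $D\le4\kappa^2$, and
$$\mathrm E_1\ell=0,\qquad\mathrm E_1\ell^2\le4\delta\kappa^2,\qquad\mathrm E_2(1-\ell)^2=\frac1{1+D}.\tag{18}$$
Define $\omega_1$ from block $2$ by exchanging the classes. The maps $T,\omega_1,\omega_2$ depend on at most $\operatorname{rank}B+2=O(\log^2(1/\varepsilon))$ linear features. These form the other rows of $A$. They do not depend on $m$.

*The moment inequality.* We show that (5) holds for Class $i$ with $\omega=\omega_i$ and $\rho=1+2\theta\kappa^2$. By symmetry, let $i=2$. Write an affine function as
$$g(x)=b+\gamma_0^T(x^{(0)}-\mu_2^{(0)})+\gamma_1^T(x^{(1)}-\mu_1^{(1)})+\gamma_2^T(x^{(2)}-\mu_2^{(2)}),$$
and put $\sigma^2=\gamma_0^T\Sigma_2^{(0)}\gamma_0$. The Cauchy–Schwarz inequality gives
$$\mathrm E_2g^2\ge(b+\gamma_1^Td^{(1)})^2+\gamma_1^T\Sigma_2^{(1)}\gamma_1+\sigma^2\ge\frac{b^2}{1+D}+\sigma^2.\tag{19}$$

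We have $g(Tx)=\bar b+g_0(x)$, where $g_0$ is an affine function of $x^{(0)}$ and
$$|\bar b-b|\le\theta\kappa\sigma,\qquad\mathrm E_2g_0=0,\qquad\mathrm E_2g_0^2\le(1-\theta)\sigma^2.$$
Applying Cauchy–Schwarz to $(1-\ell)(\bar b+g_0)=[\bar b(1-\ell)+g_0]-\ell g_0$, we obtain the pointwise bound
$$\omega_2\,(\bar b+g_0)^2\le[\bar b(1-\ell)+g_0]^2+\frac\theta2g_0^2.$$
The functions $\ell$ and $g_0$ depend on different blocks, so they are uncorrelated. By (18), every $P\in\mathcal P_2$ satisfies
$$\int\omega_2(x)\,g(Tx)^2dP\le\frac{\bar b^2}{1+D}+\Big(1-\frac\theta2\Big)\sigma^2.$$
Finally, $\bar b^2\le(|b|+\theta\kappa\sigma)^2\le\rho(b^2+\theta\sigma^2/2)$. Together with (19), this proves (5).

*The classifier.* Given any $S\subset(\Re^n)^m$, put $W_i=\prod_{j=1}^m\omega_i(x_j)$ and decide as follows.

1. If $W_2<1-\varepsilon$, choose Class 2.
2. Otherwise, if $W_1<1-\varepsilon$, choose Class 1.
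3. Otherwise, apply $S$ to $(Tx_1,\dots,Tx_m)$.

We bound the probability of $W_2<1-\varepsilon$ in Class 1. Write $W_2=X^2/Y$, where $X=\prod_j(1-\ell(x_j))$ and $Y=\prod_j(1+2\ell(x_j)^2/\theta)\ge1$. Put $v=4\delta/\varepsilon$. By (17), (18), and successive conditioning,
$$\mathrm EX=1,\qquad\operatorname{Var}X\le e^v-1\le2v,\qquad\mathrm E(Y-1)\le e^{2v/\theta}-1\le4v/\theta.$$
If $X\ge1-\varepsilon/3$ and $Y\le1+\varepsilon/3$, then $W_2\ge1-\varepsilon$. The inequalities of Chebyshev and Markov therefore give
$$\Pr\{W_2<1-\varepsilon\}\le\frac{18v}{\varepsilon^2}+\frac{12v}{\theta\varepsilon}\le\frac{264\,\delta}{\varepsilon^4}\le\varepsilon.$$
Likewise, $W_1<1-\varepsilon$ has probability at most $\varepsilon$ in Class 2.

Outside these events, a mistake in Class $i$ requires both that $W_i\ge1-\varepsilon$ and that $S$ assigns $(Tx_1,\dots,Tx_m)$ to the other class. By Lemma 3.1 and (17), each error of the new classifier is at most
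$$\varepsilon+\frac{\rho^m}{1-\varepsilon}\,\alpha(S)\le\varepsilon+\frac{e^{2\varepsilon}}{1-\varepsilon}\,\alpha(S)\le\alpha(S)+5\varepsilon.$$
Taking the infimum over $S$ completes the proof. □

## 6. Conclusion

One linear feature is optimal for a single observation, but for two observations no fixed number of features is always optimal. An approximate form of the theorem of Kitahara et al. [9] does survive: $O(\log^2(1/\varepsilon))$ features give the minimax value up to $\varepsilon$, regardless of the dimension and the number of observations. In the adaptive model this order cannot be improved. In the independent model we have only placed the necessary number between the orders $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$, and its exact order remains open.
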